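# No Efficient Proxy for Optimal Exploration: Tight Hardness of Sampling Design for Policy Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well exploration for policy identification can be optimized with polynomial computation. In a Markov decision process with $D$ state-action pairs, uniform sampling attains a $1/D$ fraction of the best decay rate of the probability of false selection. We prove that this guarantee is essentially the best possible. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-size circuit improves it by a factor $1+\varepsilon$, even when given the true model. This includes neural networks with unlimited offline training. For adaptive learners at fixed confidence, we show that the instance-optimal sample complexity encodes the $2\to4$ matrix norm. Under the exponential time hypothesis, no efficient learner comes within a polylogarithmic factor of it, although an inefficient learner comes within a constant factor. When the supports are known, every polynomial factor is ruled out unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

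## 1 Introduction

Samples are expensive in reinforcement learning (RL), so a learner must decide where to spend them. Ranking and selection answers this question for independent alternatives. One maximizes the exponential rate at which the **probability of correct selection (PCS)** approaches one, and this is a convex problem [Glynn and Juneja, 2004]. The fixed-confidence version is also tractable [Garivier and Kaufmann, 2016].

Carrying this program to Markov decision processes (MDPs) has proved difficult. Hu et al. [2026] derive the large deviations rate for MDPs. Al Marjani and Proutiere [2021] derive the fixed-confidence lower bound, observe that it involves a non-convex program, and optimize an upper bound instead. Zhu et al. [2023] and Shi et al. [2025] replace the rate by a signal-to-noise ratio from a central limit theorem. Shi et al. also train a neural network on simulated instances so that their surrogate can be optimized quickly online. Their proposal raises a general question: can any surrogate, with any amount of offline computation, deliver near-optimal exploration?

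We show that it cannot in general, and we find the sharp approximation threshold. The ratio $D$ of uniform sampling cannot be improved to $(1-\varepsilon)D$ by any polynomial-size circuit. The obstruction is present even with a simulator, so it does not come from navigation. Earlier hardness results concern robust policy evaluation over general non-rectangular uncertainty sets [Wiesemann et al., 2013] and regret lower bounds for structured model classes [Boone and Maillard, 2025]. In those problems the uncertainty set or model class is part of the input. Here the input is a single tabular MDP.

We then prove a computational–statistical gap for fully adaptive learners in the standard fixed-confidence model. Estimation errors can cancel when two policies are compared, an effect that Narang et al. [2024] use to save samples. We arrange cancellation through second order, which leaves a cubic form in control of the sample complexity. Maximizing this form is hard by a theorem of Barak et al. [2012]. To our knowledge, these are the first hardness results for either exploration objective.

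## 2 Methodology

An MDP $M$ has $S$ states, $A$ actions, $D=SA$ pairs $z=(s,a)$, and discount factor $\gamma$. Let $M_z$ be the joint law of the reward and the next state, with mean reward $r_z$ and transition law $P_z$. Rewards in $\{0,\frac12,1\}$ suffice throughout. We assume that the optimal policy $a^*$ is unique. Let $\|M\|$ be the largest of $D$, $1/(1-\gamma)$, the inverse of the smallest action gap, and the inverse of the smallest positive probability.

Let $\mathrm{Alt}(M)$ be the set of models $M'$ in which $a^*$ is not optimal. If $V'$ is the value of $a^*$ in $M'$, then $M'\in\mathrm{Alt}(M)$ exactly when some pair has positive advantage
$$\mathrm{adv}(s,a)=r'_{s,a}+\gamma P'_{s,a}V'-V'(s).$$

A *design* $\omega$ is either an allocation $\lambda$ of simulator calls or a stationary exploration policy $\pi$. The rate of an allocation is
$$I(M,\lambda)=\inf_{M'\in\mathrm{Alt}(M)}\sum_z\lambda_z\,\mathrm{KL}(M'_z\|M_z).\tag{1}$$
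The rate of a policy is
$$I(M,\pi)=\inf_{M'\in\mathrm{Alt}(M),\ \nu}\ \sum_{s,a}\nu_{s,a}\left[\mathrm{KL}(M'_{s,a}\|M_{s,a})+\log\frac{\nu(a|s)}{\pi(a|s)}\right],\tag{2}$$
where $\nu$ ranges over the stationary state-action distributions of $M'$. These are the Sanov and Donsker–Varadhan rates of the event that the empirical model lies in $\mathrm{Alt}(M)$. Let $I^*(M)$ be the supremum over designs of the type under consideration.

A *designer* is a polynomial-size family of Boolean circuits that maps an exact description of $M$ to a design. It has *ratio* $\rho$ if $I(M,\omega)\ge I^*(M)/\rho$ for every $M$. A pretrained network of polynomial size and precision, followed by a polynomial-time optimizer, is a designer. Its training time is unrestricted.

**Theorem 1 (Tight inapproximability).** *The uniform allocation has ratio $D$. Under Assumption 1, for every $A\ge2$ and $\varepsilon>0$, no designer has ratio*
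$$(1-\varepsilon)\,S(A-1)$$
*on MDPs with $A$ actions. This holds both for allocations and for exploration policies, already on instances with $\|M\|\le D^{O(1)}$.*

Taking $A$ large rules out the ratio $(1-\varepsilon)D$. The threshold is unchanged if allocations must satisfy the flow constraints of Shi et al. [2025]. The good allocation in our proof satisfies them, and ratio $D$ is attained by averaging $D$ feasible allocations, each maximizing one coordinate.

In the hard instances, many actions have the same gap, but only one needs heavy sampling. That action becomes competitive when several rare transitions are misestimated together. Such errors are almost free in (1), and finding the dangerous combination is a satisfiability problem. Training on correctly labelled instances from the test distribution does not help.

**Corollary 1 (Average case).** *Under Assumption 3, one can efficiently sample two-action MDPs, together with $(1+o(1))$-optimal designs, such that every designer has*
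$$\mathbb E\left[I(M,\omega)/I^*(M)\right]\le(1+o(1))/S.$$

The assumptions are standard complexity hypotheses, stated in Appendix C. All proofs are in Appendix D.

## 3 Adaptive Exploration Policies

Now let a learner query a simulator adaptively, stop after $\tau$ samples, and return a policy. It is *$\delta$-correct* if, in every model, it returns a non-optimal policy with probability at most $\delta$. The benchmark is the characteristic time [Al Marjani and Proutiere, 2021]:
$$T^*(M)=\inf\Big\{\sum_z t_z:\ t\ge0,\ \ \sum_z t_z\,\mathrm{KL}(M_z\|M'_z)\ge1\ \text{ for all }M'\in\mathrm{Alt}(M)\Big\}.\tag{3}$$
In the *standard model*, the alternatives are unrestricted. In the *known-support model*, the learner is told the supports of the $M_z$, and the alternatives have these supports.

**Theorem 2 (Characteristic time).**

1. *In the standard model, computing $T^*$ to inverse-polynomial relative accuracy is NP-hard. Under Assumption 2, for every $c<1/2$, no randomized polynomial-time algorithm approximates it within $\exp(\log^cD)$.*
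2. *In the known-support model, approximating $T^*$ within $D^c$ is NP-hard for every constant $c$.*

*Both statements hold on two-action instances with $\|M\|\le D^{O(1)}$.*

Call a $\delta$-correct learner *$\rho$-optimal* if, for all $M$ and $\delta\le1/2$,
$$\mathbb E_M\tau\le\rho(D)\,T^*(M)\log(1/\delta)+\|M\|^{O(1)}.\tag{4}$$
Call it *efficient* if its running time is polynomial in $D$, the bit length of $\gamma$, $\log(1/\delta)$, and the number of samples drawn.

**Theorem 3 (Computational–statistical gap).** *An $O(1)$-optimal learner exists in both models. However:*

1. *Under Assumption 2, no efficient learner in the standard model is $\exp(\log^cD)$-optimal for any $c<1/2$.*
2. *Under Assumption 1, no efficient learner in the known-support model is $D^c$-optimal for any $c$.*

The remainder in (4) may be any fixed polynomial. Guarantees that only send $\delta\to0$ with $M$ fixed, as studied by Kone and Jamieson [2026] for episodic problems, are consistent with Theorem 3. Our instances have polynomially long horizons, and we make no claim for a fixed discount factor. We also do not claim that the factor for the standard model is sharp.

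## A Instance Details

In both instances, the unique optimal policy always plays action 1. Probability not assigned in a table goes to a self-loop. We take $D$ sufficiently large throughout.

**Instance I.** Let $\varphi$ be a CNF formula in $n$ variables with at most three literals per clause, and include in it the $n$ clauses $x_i\vee\bar x_i$.

There are $K$ *decision states*. The $N=K(A-1)$ pairs formed by a decision state and an action $a\ge2$ are the *candidates*. Each candidate $z$ carries an assignment of the first $k$ variables. Let $\varphi_z$ be $\varphi$ together with the $k$ unit clauses imposing this assignment, and let $m$ be its number of clauses. We call $z$ *satisfiable* if $\varphi_z$ is.

The *auxiliary states* are one state for each clause of $\varphi$, one for each literal, a bonus state $b$, and a sink $o$. An added unit clause is represented by its literal state. Thus $n\le m\le D$. For a constant integer $c\ge20$, put
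$$q=D^{-4},\quad\Delta=D^{-c},\quad\alpha=\Delta^3,\quad\gamma=1-\alpha^2,\quad\kappa=2\Delta^2,\quad\theta=\frac12-\frac{q(2m-n)}{4m}.$$

| Pair | Reward | Transition |
|---|---|---|
| candidate $z$ | independent Bernoulli$(\theta-\Delta)$ | each clause of $\varphi_z$ with probability $q/m$ |
| decision state, action 1 | $1/2$ | each literal with probability $1/(2m)$, otherwise $o$ |
| clause $C$, action 1 | $1/2$ | a uniform literal of $C$ with probability $\alpha$ |
| literal, action 1 | $1/2$ | $b$ with probability $\alpha$ |
| $b$, action 1 | $1$ | $o$ |
| $o$, action 1 | $1/2$ | $o$ |
| auxiliary state, action $a\ge2$ (a *reset*) | $0$ | uniform over all states |

The *shares* $\mu_z(\omega)$ of a design form a probability vector on the candidates. For an allocation, $\mu_z\propto\lambda_z$. For a policy,
$$\mu_{s,a}\propto\frac{\pi(a|s)}{\pi(1|s)+q(1-\pi(1|s))}.$$
If all these weights vanish, the shares are uniform.

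**Instance II.** Let $B$ be a $d\times d$ matrix with zero row and column sums and $\max|B_{ij}|=1$. Set
$$\beta=\|B\|_{2\to4}=\max_{\|x\|_2=1}\|Bx\|_4\in[1,d].$$
Fix an accuracy $\eta\le1/2$ with $1/\eta$ an integer. Put $R=(d/\eta)^{c_0}$ for a sufficiently large absolute integer $c_0$, and let $\Delta=R^{-7}$ and $\gamma=1-R^{-8}$. All indices lie in $\mathbb Z_d$.

Action 1 pays $0$ at the state $b$ and $1$ elsewhere. Its transitions are as follows.

| State | Successors | Probability of each |
|---|---|---|
| decision $s(g,h)$ | $u(g,h,i,\pm)$, all $i$ | $1/(2d)$ |
| upper relay $u(g,h,i,\pm)$ | $m(h,j)$, all $j$ | $(1\pm B_{j+g,i})/d$ |
| middle $m(h,j)$ | $u'(f,h,j,\pm)$, all $f$ | $R^{-4}/(2d)$ |
| lower relay $u'(f,h,j,\pm)$ | $\ell(f',k)$, all $f',k$ | $(1\pm\mathbf 1\{f'=f\}B_{j+f,k+h})/d^2$ |
| leaf $\ell(f,k)$ | $b$ (sign $+$) and $o$ (sign $-$) | $R^{-6}/2$ |
| $b$ and $o$ | $o$ | $1$ |

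At a decision state, action 2 has the same transitions as action 1 and an independent Bernoulli$(1-\Delta)$ reward. Elsewhere, action 2 is a self-loop with reward $0$. Note that $D=\Theta(d^3)$.

## B Algorithms

Algorithm 1 turns a designer into a satisfiability solver. Eliminating one candidate at a time is an idea from the theory of membership comparable sets [Sivakumar, 1999].

**Algorithm 1** Prefix Pruning

1. Start with a list containing the empty assignment.
2. For $k=1,\dots,n$:
   - Replace each assignment by its two extensions to the first $k$ variables.
   - While the list has at least $N$ members, build Instance I from any $N$ of them, run the designer, and delete one of these with the smallest share.
3. Return a member of the list that satisfies $\varphi$, if there is one.

Algorithm 2 is a doubling version of the method of Garivier and Kaufmann [2016]. Write $J(M,\lambda)=\inf_{M'\in\mathrm{Alt}(M)}\sum_z\lambda_z\mathrm{KL}(M_z\|M'_z)$, with alternatives taken from the learner's model class. The supremum of $J$ over allocations is $1/T^*$.

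**Algorithm 2** An Inefficient Learner

For $k=1,2,\dots$, using fresh samples at each step:

1. Sample every pair $\lceil2^{k/2}\rceil$ times. Choose $\lambda$ to maximize $J$ for the empirical model within a factor 2. Use the uniform allocation if that model has several optimal policies.
2. Sample each $z$ another $t_z=\lceil2^k\lambda_z+2^{k/2}\rceil$ times, and form the empirical model $\hat M$ of these samples.
3. Stop and return the optimal policy of $\hat M$ if it is unique and
$$J(\hat M,t)>b_k:=\log(2^k/\delta)+3SD\log(2^{k+2}).$$

## C Assumptions

**Assumption 1.** $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

**Assumption 2 (Randomized exponential time hypothesis).** *For some $c>0$, no bounded-error randomized algorithm solves $n$-variable 3-SAT in time $O(2^{cn})$.*

**Assumption 3.** *There is a one-way permutation secure against polynomial-size circuits.*

We use three published results.

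- **Valiant and Vazirani [1986].** SAT reduces in randomized polynomial time to distinguishing uniquely satisfiable 3-CNF formulas from unsatisfiable ones.
- **Goldreich and Levin [1989].** Let $F$ be a one-way permutation, $x$ a uniform $n$-bit string, and $G$ a uniform binary $k\times n$ matrix with $k=O(\log n)$. Given $(F(x),G)$, polynomial-size circuits predict $Gx\bmod 2$ with probability at most $2^{-k}+n^{-\omega(1)}$.
- **Barak et al. [2012, Theorem 2.5 and its formal version].** Approximating the $2\to4$ norm of a $d\times d$ matrix within $1+1/\mathrm{poly}(d)$ is NP-hard. Under Assumption 2, their reduction excludes randomized polynomial-time approximation within $\exp(\log^cd)$ for every $c<1/2$.

## D Lemmas, Propositions, and Proofs

Define $h_z\ge0$ by $h_z^2=\sum(\sqrt{M'_z}-\sqrt{M_z})^2$. The quantity $h_z^2$ is at most the KL divergence in either order. By Cauchy–Schwarz, every set $E$ of outcomes satisfies
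$$\sum_E|M'_z-M_z|\le h_z^2+2h_z\sqrt{M_z(E)}.\tag{5}$$

Lemmas 1–3 concern Instance I. Let $V'$ be the value of always playing action 1 in $M'$, and put $v=2V'-1/(1-\gamma)$.

**Lemma 1 (Advantages).** *Suppose $M'_z\ll M_z$ for all $z$. Then every reset has negative advantage. For a candidate $z=(s,a)$,*
$$\mathrm{adv}(z)=r'_z-\theta-\frac q{4m}\Gamma_z+O\big(\sqrt q\,h_z+h_z^2+q\,h_{s,1}+\alpha^2\big),$$
*where*
$$\Gamma_z=2\sum_{C\in\varphi_z}(1-v(C))+\sum_{\text{literals }\ell}v(\ell)-n.$$
*Moreover, $\Gamma_z\ge0$, and $\Gamma_z\ge1$ if $z$ is unsatisfiable.*

*Proof.* Deterministic rewards and transitions are unchanged in $M'$. Hence $v(o)=0$, $v(b)=1$, and $v(s)=\gamma P'_{s,1}v$ at every other state. It follows that $0\le v\le1$ and $v(C)\le\max_{\ell\in C}v(\ell)$. Every pair satisfies
$$\mathrm{adv}(s,a)=r'_{s,a}-\tfrac12+\tfrac12\big(\gamma P'_{s,a}v-v(s)\big),$$
and this is negative for a reset.

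For a candidate, apply (5) to the event of leaving $s$, which has probability $q$. This gives
$$P'_zv-v(s)=\frac qm\sum_{C\in\varphi_z}v(C)-q\,v(s)+O(\sqrt q\,h_z+h_z^2).$$
Substituting $v(s)=\frac1{2m}\sum_\ell v(\ell)+O(h_{s,1}+\alpha^2)$ yields the expansion.

Replacing each $v(C)$ by $\max_{\ell\in C}v(\ell)$ can only decrease $\Gamma_z$. The resulting function is concave in the literal values, so its minimum over $[0,1]^{2n}$ is attained at a vertex. A vertex is a set of selected literals. If $u$ clauses contain no selected literal, the clauses $x_i\vee\bar x_i$ force at least $n-u$ literals to be selected. The value is therefore an integer that is at least $2u-u=u$. It is zero only if all clauses are covered by exactly $n$ literals, which is a satisfying assignment. □

Taking $M'=M$ confirms that action 1 is uniquely optimal and that $\|M\|\le D^{O(1)}$.

**Lemma 2 (A cheap alternative).** *If $z$ is satisfiable, some $M'\in\mathrm{Alt}(M)$ has the same supports as $M$ and the following property. In either order, its KL divergence is $(1+O(1/D))\kappa$ at $z$ and at most $\kappa/D^2$ at every other pair. Consequently, every design satisfies*
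$$I(M,\omega)\le(1+O(1/D))\,\kappa\,\mu_z(\omega)+\kappa/D^2.$$

*Proof.* Fix a satisfying assignment of $\varphi_z$. Multiply by $\alpha^3$ the exit probability of every false literal and every transition probability from a clause state to a false literal. Move the removed mass to the self-loop. Each changed row has divergence $O(\alpha\log(1/\alpha))\le\kappa/D^2$.

Since $1-\gamma=\alpha^2$, false literals now have $v=O(\alpha^2)$. True literals and all clauses of $\varphi_z$ have $v=1-O(\alpha)$. Hence $\Gamma_z=O(m\alpha)$.

Raise the mean reward at $z$ to $\theta+\Delta/D$. The transitions at decision states are unchanged, so the calculation in Lemma 1 gives $\mathrm{adv}(z)=\Delta/D-O(\alpha)>0$. Both Bernoulli means are $\frac12+O(q)$, so their divergence is $(1+O(1/D))\kappa$.

For an allocation, the last claim follows from $\lambda_z\le\mu_z$. For a policy, take $\nu$ in (2) to be stationary under $(M',\pi)$. Decision states are entered only through resets, so they all have the same inflow. State $s$ is left with probability $\pi(1|s)+q(1-\pi(1|s))$. Thus $\nu$ is proportional to $\mu$ on the candidates, and $\nu_z\le\mu_z$. □

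**Lemma 3 (A good design).** *If exactly one candidate $z^*$ is satisfiable, there are an allocation and a policy with rate at least $(1-O(1/D))\kappa$. Both can be computed efficiently from $M$ and $z^*$.*

*Proof.* Let $s^*$ be the state of $z^*$. Let $\pi$ play $z^*$ with probability $1-q$ at $s^*$, and action 1 with probability $1/2$ at every other state. Divide the remaining probability equally among the other actions.

From any state, the next state is auxiliary with probability at least $q$, and a reset then follows with probability $1/2$. The state kernel therefore satisfies
$$(P^\pi)^2(s,s')\ge q/(2S)\quad\text{for all }s,s'.\tag{6}$$
Between resets, the expected time outside $s^*$ is at most 4, and the expected time at $s^*$ is at least $1/(2qS)$. Hence the stationary distribution $\lambda$ satisfies
$$\lambda_{z^*}\ge1-O(1/D),\qquad\lambda_{s^*,1}\ge q/(2A),\qquad\min_z\lambda_z\ge D^{-9}/2.$$
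We show that both $\pi$ and $\lambda$ have the claimed rate.

Consider $(M',\nu)$ of cost at most $\kappa$ in (2), and let bars denote state marginals. The cost is the divergence between the joint laws $\nu M'$ and $\bar\nu\pi M$. Pinsker's inequality therefore gives $\|\nu-\bar\nu\pi\|_1\le2\Delta$ and $\|\bar\nu-\bar\nu P^\pi\|_1\le2\Delta$. By (6),
$$\|\bar\nu-\bar\lambda\|_1\le4\Delta+(1-q/2)\|\bar\nu-\bar\lambda\|_1.$$
Thus $\|\nu-\lambda\|_1\le10\Delta/q$. In particular, $\nu\ge\lambda/2$ and $\nu_{z^*}\ge1-O(1/D)$. For (1), the same bounds hold with $\nu=\lambda$.

It follows that $M'_z\ll M_z$ and $h_z^2\le\kappa/\nu_z$ for all $z$. So $h_z=O(\Delta D^{9/2})=o(q/m)$ and $|r'_z-r_z|=o(q/m)$. By Lemma 1, no reset or unsatisfiable candidate has positive advantage. Therefore $z^*$ does.

At $z^*$ we have $h_{z^*}=O(\Delta)$ and $q\,h_{s^*,1}=O(\Delta\sqrt{qA})$. The error term in Lemma 1 is thus $O(\Delta/D)$, which forces
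$$r'_{z^*}-r_{z^*}\ge(1-O(1/D))\Delta.$$
By Pinsker's inequality, this pair alone contributes at least $(1-O(1/D))\kappa$ to the cost. □

**Proof of Theorem 1.** Every allocation is entrywise at most $D$ times the uniform one, which gives the first claim.

Suppose a designer has ratio $(1-\varepsilon)S(A-1)$. Given $\varphi$, choose $K$ to be at least $2/\varepsilon$ times the number of auxiliary states. The ratio on Instance I is then at most $(1-\varepsilon/2)N$.

If exactly one candidate is satisfiable, its share must exceed $1/N$. Otherwise, Lemmas 2 and 3 would give
$$I(M,\omega)/I^*(M)\le(1+O(1/D))/N,$$
contradicting the ratio.

Now run Algorithm 1 on a uniquely satisfiable formula. In each call at most one candidate is satisfiable, and that candidate never has the smallest share. The solution's prefix is therefore never deleted, and the solution is found after at most $nN$ calls. On an unsatisfiable formula, the algorithm returns nothing. The Valiant–Vazirani reduction, with its randomness amplified and fixed, gives $\mathsf{NP}\subseteq\mathsf{P/poly}$. □

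**Proof of Corollary 1.** Sample $x$ and $G$ as in the Goldreich–Levin theorem. Let $\varphi$ be a 3-CNF encoding of the equations $u=Gx'\bmod2$ and $F(x')=F(x)$, with the $k$ bits of $u$ as its first variables. The formula depends on $x$ only through $F(x)$.

Take $A=2$ and $K=2^k$, with one candidate for each $u$. Choose $k$ logarithmic in the length of $x$ and large enough that $K/S\to1$. Exactly one candidate $z^*$ is satisfiable, namely $u=Gx\bmod 2$. The sampler knows it, so Lemmas 2 and 3 provide a $(1+o(1))$-optimal design.

Drawing a candidate according to a designer's shares predicts $Gx\bmod2$. Hence $\mathbb E\mu_{z^*}\le(1+o(1))/K$, and Lemmas 2 and 3 give the bound. □

We turn to Instance II. The notation $O^*$ hides a factor $(d/\eta)^{O(1)}$ whose exponent does not depend on $c_0$.

At decision states, middle states, and leaves, the exits form $\pm$ *couples*. If $\rho_\pm=P'/P-1$ are the relative changes of a couple's two probabilities, call $(\rho_+-\rho_-)/2$ its *tilt*. Fix $(g,h)$ and define:

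- $x_i$, half the tilt of couple $i$ under action 1 at $s(g,h)$, minus half its tilt under action 2;
- $y_{j,f}$, the tilt of couple $f$ at $m(h,j)$;
- $w_{f,k}$, the tilt at $\ell(f,k)$.

Let
$$\Psi=\sum_{j,f}\Big(\sum_iB_{j+g,i}x_i\Big)\,y_{j,f}\,\Big(\sum_kB_{j+f,k+h}w_{f,k}\Big).$$
Two applications of Cauchy–Schwarz give
$$\Psi\le\beta^2\|x\|_2\|y\|_2\|w\|_2.\tag{7}$$

**Lemma 4 (Cubic expansion).** *Suppose $\mathrm{KL}(M_z\|M'_z)=O^*(R^{-8})$ for all $z$, with no restriction on supports. Then action 2 has negative advantage outside the decision states, and*
$$\mathrm{adv}(s(g,h),2)=-\Delta+d^{-5}\Psi+O^*(R^{-15/2}).$$
*Moreover, a couple whose exits each have probability $p$ contributes at least $(1-O^*(1/R))\,p\cdot(\text{tilt})^2$ to the divergence of its row.*

*Proof.* For a transition law $P$, with $\rho=P'/P-1$ on its support,
$$\mathrm{KL}(P\|P')=P'(\text{outside supp }P)+\sum_{\text{supp }P}P\,\big(\rho-\log(1+\rho)\big).$$
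All terms are nonnegative. Hence the mass outside the support is $O^*(R^{-8})$. The relative changes of the exits are $O^*(R^{-4})$ at decision states, $O^*(R^{-2})$ at middle states, and $O^*(R^{-1})$ at leaves. Taylor expansion and $\rho_+^2+\rho_-^2\ge2(\text{tilt})^2$ prove the last claim.

By (5), deterministic rewards change in mean by $O^*(R^{-8})$, and the Bernoulli rewards by $O^*(R^{-15/2})$. Relay transitions change by $O^*(R^{-4})$ in total variation.

Now put $v=V'(o)-V'$, $\bar r=(1-\gamma)V'(o)$, and $L=1+\|v\|_\infty$. The Bellman equation becomes
$$v(s)=\bar r-r'_{s,1}+\gamma P'_{s,1}v.$$
At $o$ it gives $\bar r=1+O^*(LR^{-8})$. At $b$ it then gives $v(b)=1+O^*(LR^{-8})$.

At any other state, let $\tilde P_s$ be $P'_{s,1}$ conditioned on the exits listed in the table. Subtracting the self-loop and dividing by the exit mass gives
$$v(s)=\tilde P_sv+\begin{cases}O^*(LR^{-2})&\text{at leaves},\\O^*(LR^{-4})&\text{at middle states},\\O^*(LR^{-8})&\text{elsewhere}.\end{cases}\tag{8}$$
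The exits form an acyclic graph of constant depth. Thus $\|v\|_\infty\le1+O^*(LR^{-2})$, which implies $L\le3$. Every zero-reward self-loop action consequently has advantage $-1+O^*(R^{-8})$.

We now apply (8) layer by layer.

*Leaves.* Define $\tilde w_{f,k}=2v(\ell(f,k))-1$. Then $\tilde w=w+O^*(R^{-2})$, so the leaf values differ from one another by $O^*(R^{-1})$.

*Lower relays.* With $\bar v$ the average leaf value,
$$v(u'(f,h,j,\pm))=\bar v\pm\frac1{2d^2}\sum_kB_{j+f,k+h}\tilde w_{f,k}+O^*(R^{-5}).$$

*Middle states.* The signed terms cancel within each couple, except through its tilt. Therefore
$$\xi_j:=v(m(h,j))-\bar v=\frac1{2d^3}\sum_fy_{j,f}\sum_kB_{j+f,k+h}w_{f,k}+O^*(R^{-4}).\tag{9}$$
In particular, $\xi_j=O^*(R^{-3})$.

*Upper relays.* We obtain
$$v(u(g,h,i,\pm))=\bar v+\frac1d\sum_j\xi_j\pm\frac1d\sum_jB_{j+g,i}\xi_j+O^*(R^{-7}).$$

*Decision state.* The two actions have the same transition law in $M$. In their difference, the constant term above cancels, and the remainder is multiplied by $O^*(R^{-4})$. Including the mass outside the support,
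$$(P'_{s,1}-P'_{s,2})v=\frac2{d^2}\sum_{i,j}x_iB_{j+g,i}\xi_j+O^*(R^{-8}).$$
By (9) and $x=O^*(R^{-4})$, this equals $d^{-5}\Psi+O^*(R^{-8})$. Multiplying by $\gamma$ and adding the reward difference completes the proof. □

**Proposition 1.** *Let $T_0=2R^8(\beta^2/d)^{2/3}$. In the standard model, Instance II satisfies*
$$T_0/(1+2\eta)\le T^*(M)\le(1+2\eta)T_0.$$

*Proof.* Put
$$X=\frac{\|x\|_2^2}{2d^3},\qquad Y=\frac{\|y\|_2^2}{2d^3R^4},\qquad W=\frac{\|w\|_2^2}{2d^2R^6}.$$
Then (7) reads
$$d^{-5}\Psi\le\Delta\sqrt{T_0^3XYW}.\tag{10}$$

For the upper bound, consider three groups: the $2d^2$ decision pairs, action 1 at the $d^2$ middle states, and action 1 at the $d^2$ leaves. Spread $(1+\eta)T_0/3$ evenly over each group, and give every pair a further $\eta T_0/D$. The total is $(1+2\eta)T_0$.

Suppose an alternative has cost below 1 in (3). Every divergence is then at most $D/(\eta T_0)=O^*(R^{-8})$, so Lemma 4 applies. Some decision state has positive advantage, and there (10) gives $T_0^3XYW\ge1-O^*(R^{-1/2})$. By the last claim of Lemma 4 and the AM–GM inequality, the cost is at least
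$$(1-O^*(1/R))(1+\eta)\,T_0\,\frac{X+Y+W}3\ge(1+\eta)\big(1-O^*(R^{-1/2})\big)>1.$$
This is a contradiction, so the allocation is feasible.

For the lower bound, let $x^\circ$ be a unit vector with $\|Bx^\circ\|_4=\beta$. For each $(g,h)$, define a model by
$$x\propto x^\circ,\qquad y_{j,g}\propto(Bx^\circ)_{j+g}^2,\qquad w_{g,k}\propto x^\circ_{k+h},$$
with all other tilts zero. The two actions at $s(g,h)$ receive tilts $x$ and $-x$, and each tilt is implemented by $\rho_\pm=\pm\text{tilt}$. Choose positive scales so that $X=Y=W=(1+\eta)/T_0$.

These models satisfy the hypothesis of Lemma 4 and attain equality in (10). They have advantage at least $\eta\Delta-O^*(R^{-15/2})>0$, so all of them lie in $\mathrm{Alt}(M)$.

Draw $(g,h)$ uniformly. The cyclic shifts spread the perturbation evenly within each group. Up to a factor $1+O^*(R^{-2})$, the expected divergence is $X$ at each decision pair, $Y$ at each middle state, and $W$ at each leaf. It is zero at all other pairs. Averaging the constraints in (3) gives $1\le(1+2\eta)\sum_zt_z/T_0$. □

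**Proof of Theorem 2.** For part 1, start with any nonzero square matrix $B_0$, scaled so that its largest entry has absolute value 1. Rounding the entries to a sufficiently fine polynomial grid changes its norm by any desired inverse-polynomial relative error. The matrix
$$B=\begin{pmatrix}B_0&-B_0\\-B_0&B_0\end{pmatrix}$$
has zero row and column sums, and $\|B\|_{2\to4}=2^{3/4}\|B_0\|_{2\to4}$.

For inverse-polynomial $\eta$, Instance II is constructed in polynomial time and has $\|M\|\le D^{O(1)}$. By Proposition 1, a $\rho$-approximation of $T^*$ gives a $(\rho(1+2\eta)^2)^{3/4}$-approximation of $\beta$. Since $D=\Theta(d^3)$, both claims follow from the theorem of Barak et al.

For part 2, use Instance I with $K=1$, $A=2$, and $k=0$. If $\varphi$ is satisfiable, Lemma 2 gives $T^*\ge1/(2\kappa)=D^{2c}/4$.

If $\varphi$ is unsatisfiable, Lemma 1 shows that every alternative has $\max_zh_z=\Omega(q/m)=\Omega(D^{-5})$. Taking every $t_z$ to be a large constant times $D^{10}$ is then feasible in (3), so $T^*=O(D^{11})$. The constant $c$ in Instance I is arbitrary, which gives every polynomial gap. □

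**Proof of Theorem 3.** We first analyze Algorithm 2. If it errs in round $k$, then $M\in\mathrm{Alt}(\hat M)$, so $\sum_zt_z\mathrm{KL}(\hat M_z\|M_z)>b_k$. By the method of types, this has probability at most
$$e^{-b_k}\prod_z(t_z+1)^{3S}\le\delta2^{-k}.$$
The learner is therefore $\delta$-correct.

Changing every row by at most $e$ in total variation changes the advantages by $O(e/(1-\gamma)^2)$. Together with Pinsker's inequality, this gives $T^*\le\|M\|^{O(1)}$.

Let $f(p,p')=p\log(p/p')-p+p'$, whose sum over outcomes is the KL divergence. We have
$$f(\hat p,p')-f(p,p')=f(\hat p,p)+(\hat p-p)\log(p/p')$$
and
$$p\,|\log(p/p')|\le f(p,p')+\sqrt{2pf(p,p')}.$$
If every entry of $\hat M$ is within a factor $1\pm\zeta$ of the corresponding entry of $M$, with $\zeta\le1/4$, summation gives
$$\tfrac12\mathrm{KL}(M_z\|M'_z)-3\zeta^2\le\mathrm{KL}(\hat M_z\|M'_z)\le\tfrac32\mathrm{KL}(M_z\|M'_z)+3\zeta^2.\tag{11}$$

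Choose $\zeta=\|M\|^{-O(1)}$ small enough to preserve the unique optimal policy and to make $\zeta^2T^*$ smaller than a small absolute constant. Once $2^k$ exceeds a fixed polynomial in $\|M\|$, Chernoff's bound shows that both empirical models in round $k$ have this accuracy with probability at least $3/4$. On that event, (11) gives $J(\hat M,t)=\Omega(2^k/T^*)$.

Thus every round with $2^k\ge O(T^*\log(1/\delta))+\|M\|^{O(1)}$ stops with conditional probability at least $3/4$. Round $k$ uses $O(2^k+D^2)$ samples. Summing the resulting geometric series proves (4) with $\rho=O(1)$.

Conversely, suppose an efficient learner is $\rho$-optimal, with $\rho\le D^{O(1)}$. The instances in Theorem 2 satisfy $1\le T^*\le D^{O(1)}$. For Instance I, the lower bound follows by raising the candidate's mean reward to $3/4$. Choose $\ell=\log(1/\delta)$ to be a sufficiently large polynomial in $D$, so that $\mathbb E\tau\le2\rho T^*\ell$. Markov's inequality gives
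$$\mathbb P(\tau>40\rho T^*\ell)\le1/20.$$

Let $\mathcal E$ be the event that the learner returns $a^*$ within $t=T^*\ell/20$ samples. Let $N_z$ count its queries to $z$ up to time $\min(\tau,t)$. Every alternative gives $\mathcal E$ probability at most $\delta$. The chain rule and data processing for KL divergence therefore yield
$$\sum_z\mathbb E_M[N_z]\,\mathrm{KL}(M_z\|M'_z)\ge\mathbb P_M(\mathcal E)\,\ell-\log2\quad\text{for all }M'\in\mathrm{Alt}(M).$$
By (3), $t\ge T^*(\mathbb P_M(\mathcal E)\ell-\log2)$. Hence $\mathbb P_M(\tau\le t)\le1/20+o(1)$.

With probability at least $3/4$, then, $20\tau/\ell$ lies between $T^*$ and $800\rho T^*$. Simulating the learner on $M$, with a polynomial cutoff, approximates $T^*$ within $800\rho$ in randomized polynomial time. Theorem 2, together with $\mathsf{BPP}\subseteq\mathsf{P/poly}$, gives both impossibility claims. □
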